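# Global inhibition produces logarithmic corrections to critical scaling in sparse spiking networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman proposed that all-to-all inhibition can give a sparse network of rectified spiking neurons anomalous critical exponents, by moving the leading synaptic eigenvalue to the edge of the spectrum. We ask what such inhibition does at the absorbing transition, where spikes are rare. We study his *in vitro* model, with its reset and saturation, on locally tree-like $k$-regular graphs, taking the population size to infinity first. For large fixed $k$ and inhibition strength $c$ at least a fixed multiple of $k$, we prove that sustained activity sets in at a coupling $J_c$ independent of $c$. At $J_c$ the firing rate decays as $1/(c\,t\ln t)$. Just above $J_c$ its long-time level is $\delta/(c\ln(1/\delta))$, where $\delta=J/J_c-1$. Both laws hold up to a factor $1+O(1/\sqrt{\ln k})$, and we derive the scaling function joining them. For threshold-linear neurons without reset, we prove critical decay of order $1/(t\ln t)$ on the tree for every $k\ge3$ and $c>0$.

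---

Evidence for criticality in neural circuits often takes the form of a scaling collapse, in which relaxation curves fall together after rescaling by powers of the distance to a transition. Brinkman [1] developed such a scaling theory for stochastic spiking neurons, with exponents set by the upper edge of the synaptic spectrum. On a random regular graph, global inhibition can merge the outlying eigenvalue with that edge. His simulations then showed anomalous exponents at degree three. At degree four they showed mean-field exponents and a transition below the predicted coupling. He left open whether another inhibition strength would restore anomalous scaling at higher degree.

This spectral picture treats excitation and inhibition alike. Near silence they are very different: excitation arrives in rare pulses of fixed height, while global inhibition is a weak, steady offset. How does such an offset act on a critical network of rectified neurons?

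Part of the answer has been anticipated. Branching and tree approximations, supported by simulations, indicate that *sparse* inhibition does not move the absorbing threshold of discrete-time networks [2–4]. The order parameter computed in Ref. [4] is linear in the distance to threshold. Rigorous work has established phase transitions for other spiking models [5,6] and mean-field exponents for the contact process on trees [7]. The proofs for the contact process rely on monotonicity, which reset and inhibition both destroy.

In this work we determine the critical behavior of Brinkman's model at large degree. Inhibition removes the tail of every postsynaptic potential, and the area removed carries a logarithm that dominates all other nonlinear effects. To our knowledge the resulting laws are new, even as predictions. We define the model in Sec. I, state the results in Sec. II and compare them with published simulations in Sec. III. Section IV discusses their scope. The proofs are in the appendices.

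## I. Spiking network model

Let $A$ be the adjacency matrix of a $k$-regular graph on $N$ neurons. We assume that, for each fixed radius, the fraction of neighborhoods containing a cycle tends to zero as $N\to\infty$, as it does for random regular graphs. Neuron $i$ fires at rate $\phi(V_i)$, its spikes are counted by $n_i$, and

$$dV_i=-V_i\,dt+J\sum_j\Big(A_{ij}-\delta_{ij}-\frac cN\Big)dn_j,\qquad V_i(0)=v_0>0. \tag{1}$$

The nonlinearity is nondecreasing, 1-Lipschitz and at most 1, with

$$\phi(v)=0\ \ (v\le0),\qquad \phi'(v)\ge1-K_\phi v\ \ (\text{a.e. }v>0). \tag{2}$$

Equation (1) is the effective excitatory–inhibitory network of Ref. [1] at its critical baseline. The rectified sigmoid used there satisfies (2) in voltage units for which its slope at threshold is 1.

As $N\to\infty$, the mean population rate converges to the rate $\nu(t)$ of a process on the $k$-regular tree (Appendix A). Put

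$$S_i(t)=\int_{[0,t)}e^{-(t-s)}dn_i(s),\qquad \Sigma_i=\sum_{j\sim i}S_j .$$

On the tree, neuron $i$ has intensity

$$\lambda_i=\phi(W_i-I),\qquad W_i=v_0e^{-t}+J(\Sigma_i-S_i). \tag{3}$$

The inhibitory potential $I$ is deterministic and self-consistent:

$$I=Jx,\qquad x=ca,\qquad a=\mathbb ES_i,\qquad \nu=\mathbb E\lambda_i=a+\dot a .$$

Neighboring neurons remain correlated in this limit.

## II. Scaling theory

### A. Origin of the logarithm

The rate approximation of (1) is $\dot\psi=-\psi+J(k-1-c)\phi(\psi)$. At the balance $c=k-2\sqrt{k-1}$ chosen in Ref. [1], it puts the transition at $J=1/(2\sqrt{k-1}-1)$.

Counting spikes suggests a different answer. A spike of age $u$ contributes $Je^{-u}$ to each of $k$ targets. By rectification, inhibition can remove only $J\min(e^{-u},x)$ of this, and

$$\int_0^\infty\min(e^{-u},x)\,du=x\ln(e/x).$$

The branching ratio should therefore be about $Jk[1-x\ln(1/x)]$. This heuristic ignores reset, saturation, reverberation along reciprocal edges and collisions between cascades. The following theorem controls all of them.

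### B. Networks of large degree

**Theorem 1.** *Fix $\phi$ as above and $\chi>0$. There are $k_0$ and $C_0$, depending only on $\phi$ and $\chi$, with the following property. For each $k\ge k_0$ there is $J_c=J_c(k,\phi)$, with $|kJ_c-1|\le C_0k^{-1/2}$, such that (a)–(d) hold for every $c\ge\chi k$ and $v_0>0$. Write $\delta=J/J_c-1$ and $\varepsilon=C_0/\sqrt{\ln k}$.*

*(a) If $0<J<J_c$, then $\nu(t)$ decays exponentially.*

*(b) If $J=J_c$, all limit points of $c\,\nu(t)\,t\ln t$ as $t\to\infty$ lie in $[e^{-\varepsilon},e^{\varepsilon}]$.*

*(c) If $0<\delta\le k^{-1/3}$, all limit points of $c\,\nu(t)\,\delta^{-1}\ln(1/\delta)$ as $t\to\infty$ lie in $[e^{-\varepsilon},e^{\varepsilon}]$.*

*(d) If $t\to\infty$ and $\delta\to0$ with $\delta t\to\xi\in\mathbb R$, all limit points of $c\,\nu(t)\,t\ln t$ lie within a factor $e^{\varepsilon(1+|\xi|)}$ of*

$$F(\xi)=\frac{\xi}{1-e^{-\xi}},\qquad F(0)=1 .$$

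In the notation of Ref. [1], the exponents are $\beta_*=\nu_*z_*=1$, whether the inhibition is below, at or above the spectral balance. Nevertheless, no Widom form built from pure powers holds, since (b) is not a power law. The quantity to collapse against $\delta t$ is $c\,\nu\,t\ln t$. At the spectral balance, the rate approximation overestimates $J_c$ by a factor of about $\sqrt k/2$.

### C. Threshold-linear networks of any degree

For a simpler neuron, neither large degree nor strong inhibition is needed.

**Theorem 2.** *In the tree process (3), take $\phi(v)=\max(v,0)$ and omit the reset term $-S_i$. Let $k\ge3$, $c>0$ and $v_0>0$. Then $\nu$ decays exponentially if $Jk<1$ and does not tend to zero if $Jk>1$. If $Jk=1$, then $\nu(t)\,t\ln t$ stays between two positive constants for large $t$.*

## III. Comparison with published simulations

The simulations of Ref. [1] use small degrees, which Theorem 1 does not cover, so the comparison is only suggestive. In the units of that paper, the inhibited network of degree four has $J_c\approx1.38$. The spectral prediction is $1.62$, while the rate approximation *without* inhibition gives $4/3$. This is what one would expect if inhibition left the threshold in place.

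At degree three, Theorem 2 excludes anomalous powers in the critical decay of the simplified neuron. It suggests, but does not prove, that the exponents fitted for the full *in vitro* model describe a crossover.

## IV. Discussion

The logarithm found here comes from the exponential tail of the postsynaptic potential. It differs from the logarithm of directed percolation in four dimensions, where the predicted decay $t^{-1}(\ln t)^{1/3}$ is slower than the mean-field law [8].

Our results have several limits. The degree $k_0$ produced by the proof is extremely large. We bound limit points without proving that the limits exist. Theorem 1 does not treat $c\ll k$ or $\delta>k^{-1/3}$. Finally, the mechanism requires rectification, so we make no claim about the *in vivo* networks of Ref. [1].

## Appendix A: Couplings and preliminary bounds

Constants $C$ and $O(\cdot)$ depend only on $\phi$ and $\chi$, and $k$ is large in terms of them. We write $d(i,j)$ for graph distance and set

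$$q=k-1,\quad \bar J=\frac5{4k},\quad \zeta=\frac5k,\quad h(t)=e^{-t},\quad \mathsf B=\bar J(A+1).$$

After the construction we assume $J\le\bar J$.

### 1. Construction and the limit of large populations

We use Poisson embedding [9]. Each neuron carries an independent unit Poisson measure on $(0,\infty)^2$, its *noise*. It fires at a noise point $(s,u)$ when the *mark* $u$ is at most $\lambda_i(s)$. Points with $u\le1$ are *candidates*.

The expected number of time-ordered chains of $l$ candidates in $[0,t]$, passing through equal or adjacent neurons and starting or ending at a given neuron, is at most $((k+1)t)^l/l!$. Hence, for prescribed $I$, the process is defined pathwise for all initial potentials and forced inputs. It depends on distant noise only with small probability.

When two processes share their noise, a *discrepancy* is a spike of exactly one of them. Discrepancies at $i$ have intensity $|\lambda_i-\lambda_i'|$. By Gronwall's inequality, $\nu$ is Lipschitz in $(J,I)$ on bounded time intervals. Picard iteration for $I=Jc\,h*\nu$ then gives a unique tree process, with $\nu$ continuous in $J$.

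Now run (3) on the finite graph with this deterministic $I$, and let $\bar S$ be the population average of $S_i$. By locality, the mean rate tends to $\nu$ and $\mathbb E|\bar S-a|\to0$ boundedly. The average discrepancy rate $e$ between this process and (1) obeys

$$e\le J(k+1+c)\,h*e+Jc\,\mathbb E|\bar S-a|.$$

Thus $e\to0$, which proves the convergence stated in Sec. I.

**Lemma 1.** *If uniformly bounded functions $e_i\ge0$ satisfy $e\le\mathsf Bh*e+\iota$ with $\iota\ge0$, then*

$$e_i(t)\le\iota_i(t)+\sum_j\zeta^{d(i,j)}\int_0^te^{-(t-s)/2}\iota_j(s)\,ds .$$

*Proof.* Since $\bar J(\zeta^{-1}+1+k\zeta)\le\frac12$,

$$\mathsf B\,\zeta^{d(\cdot,j)}\le\tfrac12\zeta^{d(\cdot,j)}. \tag{A1}$$

Hence $\mathsf B^l(i,j)\le2^{-l}\zeta^{d(i,j)}$. Iterate the hypothesis and use $\sum_{l\ge1}2^{-l}h^{*l}(u)=\frac12e^{-u/2}$. ∎

By Schur's test, (A1) also gives $\|\mathsf B\|_{\ell^2\to\ell^2}\le\frac12$.

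### 2. Activity becomes small and varies slowly

For $|Jk-1|\le2k^{-1/3}$, *eventually* means after a time that may depend on $k,c,v_0,\phi,\chi$ but not on $J$.

**Lemma 2.** *If $|Jk-1|\le2k^{-1/3}$ and $c\ge\chi k$, then eventually*

$$e^ta\ge1,\qquad x\le Ck^{-1/3},\qquad|\dot a|\le\kappa a,\quad\text{where }\kappa=Ck^{-1/6}.$$

*Proof. Step 1: $e^ta$ increases to infinity.* We have $e^ta=\int_0^te^s\nu(s)\,ds$. Suppose this is bounded. Then $U_i=\lim e^tS_i$ is finite almost surely, and

$$e^t(W_i-I)\to J\Big(\sum_{j\sim i}U_j-U_i-K\Big)$$

for a constant $K$. This limit is nonpositive, because $\int_0^\infty e^t\lambda_i\,dt<\infty$. Consequently $U_j\ge U_i-K$ for neighbors $i,j$, and so $k(U_i-K)\le U_i+K$. This bounds the number of spikes of $i$ by a constant.

However, $v_0e^{-t}-I$ is bounded below by a positive number on a short initial interval. There, two neighbors can fire alternately any number of times with positive probability, since each reset is outweighed by the partner's next spike. This is a contradiction. Dini's theorem makes the divergence uniform in $J$.

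*Step 2: variance.* We use the Poisson Clark–Ocone formula [10]. It expresses the variance of a functional as the expected integral, over added noise points, of the squared conditional mean change given the past. An extra spike at $(j,s)$ changes the vector $S(t)$, in conditional mean absolute value, by at most $e^{-(1-\mathsf B)(t-s)}\mathbf 1_j$. Writing $\partial i$ for the neighbors of $i$,

$$\operatorname{Var}\Sigma_i\le\int_0^t\nu(s)\,\big\|e^{-(1-\mathsf B)(t-s)}\mathbf 1_{\partial i}\big\|_2^2\,ds\le ka. \tag{A2}$$

*Step 3: upper bounds.* By Cauchy–Schwarz,

$$\mathbb E\min(\Sigma_i,x)\ge x\,\mathbb E\frac{\Sigma_i}{\Sigma_i+x}\ge\frac{x(ka)^2}{\mathbb E\Sigma_i^2+xka}. \tag{A3}$$

Also $\nu\le v_0e^{-t}+Jka-J\,\mathbb E\min(\Sigma_i,x)$ and $ka\le x/\chi$. So eventually

$$\frac{\dot a}{a}\le3k^{-1/3}-\frac{x}{C(1+x)} .$$

Since $x\le c$, this proves the upper bounds on $x$ and $\dot a$.

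*Step 4: lower bound.* Put $\tilde a=\int_0^te^{-(t-s)/2}\nu(s)\,ds$ and $Q=\sqrt x\,\tilde a/a$. Subadditivity of the square root gives

$$\mathbb E\min(\Sigma_i,x)\le\sqrt x\,\mathbb E\sqrt{\Sigma_i}\le kaQ.$$

By (2), $\lambda_i\ge J(\Sigma_i-x)_+-CJ^2\Sigma_i^2-JS_i$. With (A2), eventually $\nu/a\ge1-Ck^{-1/3}-2Q$. Direct differentiation shows

$$\frac{d}{dt}\ln Q=\Big(\frac{\sqrt x}{Q}-\frac12\Big)\frac{d}{dt}\ln(e^ta). \tag{A4}$$

The first factor is at most $-\frac16$ when $Q\ge3\sqrt x$. Also $Q(t)\le\sqrt c\,e^{t/2}$ for every $J$. Steps 1 and 3 therefore give $Q\le Ck^{-1/6}$ eventually. ∎

## Appendix B: A renewal equation for the firing rate

### 1. The expansion in concept

We follow activity toward a neuron along a ray, subtracting at each edge the effects that the incoming spikes would have separately. The remainder vanishes unless every intermediate neuron can fire twice, which is unlikely at large degree. This inclusion–exclusion is in the spirit of the lace expansion [11].

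Collisions between branches are estimated twice. One bound is quadratic in the activity but grows with distance along the ray. The other decays with distance but loses powers of a logarithm. Together they give an error smaller than the effect of inhibition.

Throughout this appendix $I\ge0$ is a prescribed function, shared by all auxiliary processes.

### 2. The kernels

Fix a ray $o_{-1},o_0,o_1,\dots$ and a time $t$. Deleting the edge $o_{n-1}o_n$ leaves a *branch* $D_n\ni o_n$ and its complement $O_n$.

For $n\ge1$ and a finite set $Y\subset[0,t)$, the *response* to $Y$ is the process on $O_n$, started with $v_0=0$, when $o_n$ is forced to fire at the times $Y$. Nothing fires before the first forced spike. Let $Y_j$ be the resulting train of $o_j$ on $[0,t)$, with $Y_n=Y$. Using the same noise for all responses, define

$$f_1(Y)=\lambda_{o_0}(t),\qquad\tilde f_n(Y)=f_n(Y)-\sum_{s\in Y}f_n(\{s\}),\qquad f_{n}(Y)=\tilde f_{n-1}(Y_{n-1})\ \ (n\ge2).$$

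Unrolling the recursion gives

$$\tilde f_n(Y)=\lambda_{o_0}(t)-\sum_{j=1}^n\sum_{s\in Y_j}f_j(\{s\}). \tag{B1}$$

Set $\pi_n(t,s)=q^n\,\mathbb Ef_n(\{s\})$ and $\pi=\sum_{n\ge1}\pi_n$. We separate the direct effect of one spike by writing

$$\varpi_n(t,s)=\pi_n(t,s)-\mathbf 1_{n=1}\,q\,\phi\big(Je^{-(t-s)}-I(t)\big).$$

**Proposition 3.** *There are numbers $\alpha_1\le Ck^{-1/2}$ and $\alpha_n\le(Ck^{-1/2})^{n-1}$ for $n\ge2$ such that:*

*(i) $|\varpi_n(t,s)|\le p_n(t-s)$, where $\int_0^\infty e^{u/2}p_n(u)\,du\le\alpha_n$.*

*(ii) Let $\varpi_n'$ correspond to a coupling $J'\le\bar J$ and zero inhibition. If $I\le\bar J\beta$ on $[s,t]$, with $0\le\beta\le1$, then $|\varpi_n-\varpi_n'|(t,s)\le p_n'(t-s)$, where*

$$\int_0^\infty p_n'\le\alpha_n\big(k|J-J'|+\beta\ln(e/\beta)\big).$$

*Here $p_n$ depends only on $k$, and $p_n'$ only on $k$, $\beta$ and $|J-J'|$.*

*Proof. Domination.* For a set $P$ of forced spikes at $o_n$, let $\bar n$ be the linear process on $O_n$ with intensities $\bar\lambda_i=\bar J\bar\Sigma_i$ and the same noise. It contains every response used to compute $\tilde f_n(Y)$ for $Y\subset P$. It is a branching process [12]: each point has Poisson$(\bar J)$ children at each neighbor in $O_n$, after independent unit exponential delays. Given all points and their genealogy, the marks are independent and uniform below the intensities $\bar\lambda_i$.

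Put $z=k/40$. Let $\Gamma$ be a path at distance $d\ge1$ from $o_n$, and let $M_\Gamma$ count the points of $\bar n$ on it over all time. Then

$$\mathbb Ez^{M_\Gamma}\le(1+\zeta^{d-1})^{|P|}. \tag{B2}$$

Indeed, $\Phi(i)=1+2z\zeta^{d(i,\Gamma)}$ satisfies

$$z^{\mathbf 1_\Gamma(i)}\exp\Big(\bar J\sum_{j\sim i}(\Phi(j)-1)\Big)\le\Phi(i),$$

because the exponent is at most $7/16$ on $\Gamma$ and at most $(\Phi(i)-1)/2\le1/8$ elsewhere. Induction over generations gives (B2).

*Size of $f_n$.* Since $\tilde f_j$ vanishes on sets with at most one element, $f_n$ and $\tilde f_n$ vanish on subsets of $P$ unless $\bar n$ has at least two points at each of $o_1,\dots,o_{n-1}$.

Now take $P=\{s\}$, $\Gamma=\{o_0,\dots,o_{n-1}\}$ and $M=M_\Gamma$. Put $\mu_n=\max(1,2n-2)$ and $Z_n=4^M\mathbf 1_{M\ge\mu_n}$. By (B2),

$$\|Z_n\|_p\le4\,(4z^{-1/p})^{\mu_n},\qquad1\le p\le8 .$$

Let $f^\circ=f_n(\{s\})-\mathbf 1_{n=1}\phi(Je^{-(t-s)}-I(t))$. It vanishes if $M<\mu_n$. Otherwise it is a signed sum of at most $2^M$ terms. Apart from the subtracted direct term, each is the intensity at $(o_0,t)$ in the response to a single point of $P\cup\bar n$ on the ray. There are at most $M+1$ such responses. Hence $|f^\circ|\le Z_n\min(1,\bar\lambda_{o_0}(t))$, and in particular

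$$\sum_n\sup_s\|f_n(\{s\})\|_8\le C. \tag{B3}$$

For a point $w$ of the branching process, let $|w|$ be its generation, $t_w$ its time and $\tau_w$ its delay. Let $w'$ range over points at neighbors of $o_0$, and put

$$K_1=\sum_{w'}2^{|w'|},\qquad K_2=\sum_w(2/3)^{|w|}.$$

The forced spike counts as generation zero, so $K_2\ge1$. The size of generation $l$ has $L^{16}$ norm at most $C(5/4)^l$, by the standard moment bound for a Galton–Watson process with Poisson$(5/4)$ offspring. Since $\|A\|_{\ell^2\to\ell^2}=2\sqrt{k-1}$, that generation visits $\partial o_0$ with probability at most $\sqrt k\,(3/\sqrt k)^l$. Hölder's inequality gives $\|K_1\|_8,\|K_2\|_8\le C$. Therefore

$$\alpha_n:=Cq^n\bar J\,\mathbb E[Z_nK_1K_2]\le Ck^{n-1}\|Z_n\|_{4/3}$$

has the stated size.

Call the genealogy together with the positions the *family tree*. Given the family tree, $\int e^{(t-s)/2}\bar\lambda_{o_0}(t)\,dt$ has mean $2\bar JK_1$. This proves (i).

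*Change of parameters.* Put $g(\tau)=|J-J'|/\bar J+\min(1,\beta e^\tau)$. Its mean at a unit exponential time is $\bar g=|J-J'|/\bar J+\beta\ln(e/\beta)$.

While the two versions of a response have the same spikes, their intensities differ by at most

$$|J-J'|\bar\lambda_i/\bar J+\min(\bar\lambda_i,\bar J\beta).$$

At the point $w$ we have $\bar\lambda\ge\bar Je^{-\tau_w}$. So, given $\bar n$ and its genealogy, the first discrepancy occurs at $w$ with probability at most $g(\tau_w)$. A union bound over the $M+1$ responses, with $(M+1)2^M\le4^M$, gives

$$\mathbb E|f^\circ-f^{\circ\prime}|\le\mathbb E\,Z_n\Big[\bar J\sum_{t_{w'}<t}e^{-(t-t_{w'})}g(t-t_{w'})+2\bar\lambda_{o_0}(t)\sum_{s<t_w<t}g(\tau_w)\Big].$$

The right side depends on the times only through $t-s$. Integrate over $t$ and condition on the family tree. The first term in brackets contributes at most $\bar JK_1\bar g$. The second contributes

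$$2\bar J\sum_{w',w}\mathbb E\big[g(\tau_w)\mathbf 1\{t_w<t_{w'}+\tau'\}\big],$$

where $\tau'$ is a further unit exponential.

Each summand is at most $3\bar g\,2^{|w'|}(2/3)^{|w|}$. This is immediate if $w$ is $w'$ or one of its ancestors. Otherwise bound the indicator by $\exp[(t_{w'}+\tau'-t_w+\tau_w)/2]$, which is independent of $\tau_w$. The delays of common ancestors cancel, and $\mathbb Ee^{\tau/2}=2$, $\mathbb Ee^{-\tau/2}=2/3$ give the claim. The second term is thus at most $6\bar JK_1K_2\bar g$, which proves (ii). ∎

### 3. Collisions between branches

We write $(\pi r)(t)=\int_0^t\pi(t,s)r(s)\,ds$ and fix $L=1200$.

**Proposition 4.** *Let $0<\eta\le k^{-1/8}$ and $T=L\ln(1/\eta)$. If $t-T\ge4\ln(1+v_0)$ and $k\nu\le\eta$ on $[t-T,t]$, then*

$$|\nu(t)-(\pi\nu)(t)|\le Ck^{-1}\eta^2\sqrt{\ln(1/\eta)} .$$

*Proof.* Put $m(s)=\eta/k+e^{-(s-t+T)/8}$ and $t_1=t-T/2$. On $[0,t]$ we have

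$$\nu\le m,\qquad v_0e^{-s}\le m(s)^2,\qquad m(s-u)\le e^{u/8}m(s).$$

On $[t_1,t]$ we have $m\le2\eta/k$. Applying the kernel $e^{-u/2}$, or the kernel $\sum_n|\pi_n|$, enlarges $m$ and $m^2$ by at most a constant factor.

*Step 1: an exact identity.* Let $X^D$ be the tree process with initial potential $v_0\mathbf 1_D$. Let $r_n$ be $q^n$ times the mean rate of $o_0$ in $X^{D_n}$. Evaluate $\tilde f_n$ on the train of $o_n$, and set

$$\mathcal A_n=q^n\,\mathbb E^{X^{D_n}}\tilde f_n,\qquad\mathcal A_n'=q^{n+1}\,\mathbb E^{X^{D_{n+1}}}\tilde f_n .$$

The variable $f_j(\{s\})$ depends only on the noise in $O_j$ after time $s$. By (B1), the Mecke formula and the symmetry of the tree,

$$\mathcal A_n=r_n-\sum_{j=1}^n\pi_jr_{n-j},\qquad\mathcal A_n'=r_{n+1}-\sum_{j=1}^n\pi_jr_{n+1-j}. \tag{B4}$$

Thus $\mathcal A_{n+1}=\mathcal A_n'-\pi_{n+1}r_0$, and for every $n_*\ge1$,

$$r_1-\sum_{n=1}^{n_*}\pi_nr_0=\sum_{n=1}^{n_*}(\mathcal A_n-\mathcal A_n')+\mathcal A_{n_*}'. \tag{B5}$$

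*Step 2: one active branch.* For a branch $D$, the *cavity process* $\hat n$ runs on $D$ alone with initial potential $v_0$. Compare it with the original process on $D$. Lemma 1 applies with a source $Ja\le CJm$ at the root of $D$, so all cavity rates are at most $Cm$.

Next compare $X^D$ with $\hat n$ extended by silence. The source is at most $CJm$ and sits at the neuron just outside $D$. So the rate at $i$ in $X^D$ is at most $Cm\,\zeta^{d(i,D)}$. Subadditivity of the square root now gives, for both $X^D$ and the cavity process,

$$\mathbb E\sqrt{|W_i|}\le C\sqrt k\;m\,\zeta^{d(i,D)}. \tag{B6}$$

*Step 3: a bound without logarithms.* The function $\phi_I(w)=\phi(w-I)$ is 1-Lipschitz and vanishes at zero. Separating the argument of largest modulus gives

$$\Big|\phi_I\Big(\sum_bw_b\Big)-\sum_b\phi_I(w_b)\Big|\le\sum_{b\ne b'}\sqrt{|w_bw_{b'}|}. \tag{B7}$$

Let $D^1,\dots,D^q$ be the components of $D_n\setminus\{o_n\}$, and take independent processes $X^{D^b}$ with intensities $\lambda^b$. We *stack* their noises: at each neuron, place the strips $\{u\le\lambda_i^b\}$ on top of one another, with an independent noise above them. The result has Lebesgue compensator, so it is a unit Poisson noise. Use it to drive $X^{D_n}$.

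Discrepancies between $X^{D_n}$ and the sum of the $X^{D^b}$ have intensity $|\lambda_i-\sum_b\lambda_i^b|$. By (B6), (B7) and independence, Lemma 1 applies with

$$\iota_i\le m^2\mathbf 1_{i=o_n}+Ckm^2\sum_{b\ne b'}\zeta^{d(i,D^b)+d(i,D^{b'})}\le Ckm^2\zeta^{d(i,o_n)} .$$

Since $\sum_i\zeta^{d(o_0,i)+d(i,o_n)}\le C(n+1)\zeta^n$, we obtain the first of the bounds

$$|r_n-r_{n+1}|\le C\,10^nkm^2,\qquad|\nu-(k/q)r_1|\le Ckm^2. \tag{B8}$$

The second follows in the same way from the $k$ branches around $o_0$. By (B4), at time $t$,

$$|\mathcal A_n-\mathcal A_n'|\le C\,10^n\eta^2/k. \tag{B9}$$

*Step 4: truncation.* Modify $X^{D_n}$ and $X^{D_{n+1}}$ so that $o_n$ starts at rest and ignores all spikes emitted before $t_1$. Lemma 1 applies with a source at $o_n$ bounded by $3\min(1,e^{-(s-t_1)})$. Mean rates at time $s$ therefore change by at most $Ce^{-(s-t_1)/3}$. By (B1) and Proposition 3(i), $\mathcal A_n$ and $\mathcal A_n'$ change by at most

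$$Ck^{n+1}e^{-T/6}. \tag{B10}$$

Call the modified quantities $\check{\mathcal A}_n$ and $\check{\mathcal A}_n'$.

Let $P_j$ be the set of candidate times of $o_j$ in $[t_1,t)$, and write $P=P_n$. Let $\mathcal R$ be the event that the linear process on $O_n$ driven by $P$ has at least two points at each of $o_1,\dots,o_{n-1}$. For all $Y\subset P$, (B1) gives

$$|\tilde f_n(Y)|\le\mathbf 1_{\mathcal R}\,\Theta,\qquad\Theta=1+\sum_{j=1}^n\sum_{s\in P_j}|f_j(\{s\})| .$$

Since $P_j$ is independent of the noise in $O_j$, (B3) gives $\|\Theta\|_8\le CT$.

Let $d$ be the least integer with $\zeta^{d-1}\le1/T$, so that $z^{d-2}\le T$. Apply (B2) to $\Gamma=\{o_1,\dots,o_{n-d}\}$ and average over the Poisson number $|P|$. This yields

$$\mathbb P(\mathcal R)\le e\,z^{-2(n-d)}\le e\,T^2z^{4-2n},$$

which is trivial when $n\le d$. Both $\mathcal R$ and $\Theta$ are measurable with respect to the σ-field $\mathcal G$ of the noise on $O_n\cup\{o_n\}$.

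*Step 5: two branches rarely matter together.* We use a new coupling. In each $D^b$, run the cavity process $\hat n$ and stack an independent noise $\Pi'$ above its strip. For forced spikes $Y\subset P$ at $o_n$, define two processes on $D^b$:

- $n^{\rm act}[Y]$ starts from $v_0$ and uses the stacked noise.
- $n^{\rm rest}[Y]$ starts at rest and uses $\Pi'$.

Attaching the active version of every branch to $o_n$ realizes the truncated $X^{D_n}$. Let $Y$ now denote the resulting train of $o_n$. Attaching the active version of branch $b$ and the resting versions of the others realizes a copy of the truncated $X^{D_{n+1}}$, with train $Y^b$.

Let $j_b$ be the root of $D^b$. Let $H_b$ be the number of cavity spikes at $j_b$ in $[t_1,t)$, plus the number of discrepancies there between $n^{\rm act}[Y]$ and $\hat n+n^{\rm rest}[Y]$.

If $H_b=0$, then $Y^b$ is empty. If $H_{b'}=0$ for all $b'\ne b$, then $Y^b=Y$, by induction over the times in $P$. Hence $\tilde f_n(Y)=\sum_b\tilde f_n(Y^b)$ unless two of the $H_b$ are positive. We claim that

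$$\mathbb E[H_bH_{b'}\mid\mathcal G]\le\bar p^{\,2}\quad(b\ne b'),\qquad\bar p=C(T+|P|)\,\eta/k. \tag{B11}$$

The branches interact through $Y$, so this is not an independence statement. It resembles the product bounds for adaptively queried systems in Ref. [13].

To prove it, dominate $n^{\rm rest}[Y]$ by the linear process driven by all of $P$ with noise $\Pi'$. Then $|W_i^{\rm rest}|\le\bar W_i:=\bar J(\bar\Sigma_i+\bar S_i)$. The mean number of points of this linear process at $j$ is at most $2|P|\zeta^{d(j,o_n)}$. It follows that

$$\int\mathbb E\big[\sqrt{\bar W_i}\,\big|\,\mathcal G\big]\,ds\le Ck^{-1/2}|P|\,\zeta^{d(i,j_b)}.$$

With $\hat W$ the cavity potential, define

$$\mathcal I_b=2\sum_{i\in D^b}\zeta^{d(i,j_b)}\int_{t_1}^t\sqrt{|\hat W_i|\,\bar W_i}\;ds .$$

This depends only on $P$ and the noises in $D^b$. The processes $\hat W$ and $\bar W$ are independent given $\mathcal G$, so (B6) gives $\mathbb E[\mathcal I_b\mid\mathcal G]\le C|P|\eta/k$.

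Let $\mathcal E_b$ count the discrepancies in $D^b$ before time $t$, with weights $\zeta^{d(i,j_b)}$. By (B7) and (A1), its compensator is at most $\frac12\mathcal E_b+\mathcal I_b$. Thus $\mathcal E_b\le2\mathcal I_b+2\mathcal M_b$, where $\mathcal M_b$ is a stochastic integral against the compensated noises of $D^b$.

Given $\mathcal G$, martingale representation [10] writes $\mathcal I_b$ and the cavity count as their means plus integrals of the same kind. Therefore

$$0\le H_b\le\bar p+\mathcal M_b',$$

where $\mathcal M_b'$ is such an integral. It is square integrable by the chain bound of Appendix A and the moment bounds for the linear process. Integrals against the noises of different branches are centered and orthogonal, whatever their predictable integrands. Multiplying the bounds for $b$ and $b'$ proves (B11).

Hölder's inequality with exponents $4/3,8,8$, together with $kz^{-3/2}\le k^{-1/3}$, now gives

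$$\begin{aligned}|\check{\mathcal A}_n-\check{\mathcal A}_n'|&\le k^{n+3}\,\mathbb E[\mathbf 1_{\mathcal R}\Theta\,\bar p^{\,2}]\le C(kT)^5k^{-n/3}\eta^2/k,\\ |\check{\mathcal A}_n'|&\le k^{n+1}\,\mathbb E[\mathbf 1_{\mathcal R}\Theta]\le C(kT)^5k^{-n/3}.\end{aligned} \tag{B12}$$

*Step 6: summation.* Let $n_*$ be the least integer with $k^{n_*/3}\ge\eta^{-55}$. Recall that $k\le\eta^{-8}$, and note that $T\le1/\eta$ for large $k$. Then $k^{n_*+1}\le\eta^{-181}$, while $e^{-T/6}=\eta^{200}$. So the errors (B10) summed over $n\le n_*$, the remainder $\mathcal A'_{n_*}$ and the tail $\sum_{n>n_*}\pi_nr_0$ are all $O(\eta^2/k)$.

In (B5), use (B9) for $n\le n_0=15(1+\ln T/\ln k)$ and (B12) for larger $n$. Since $k^{n_0/3}=(kT)^5$,

$$|r_1-\pi r_0|(t)\le C\,10^{n_0}\eta^2/k\le C\sqrt T\,\eta^2/k$$

for large $k$. Multiply by $k/q$ and use (B8) to replace both $(k/q)r_0$ and $(k/q)r_1$ by $\nu$. ∎

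## Appendix C: Derivation of the scaling laws

### 1. The critical coupling

Let $\pi^0(u)$ be the kernel $\pi$ for $I=0$, where $u=t-s$, and put $R(J)=\int_0^\infty\pi^0$. The direct term contributes $q\int_0^J\phi(v)\,dv/v$. By Proposition 3(ii) with $\beta=0$,

$$R(0)=0,\qquad R(J)-R(J')=\big(1+O(k^{-1/2})\big)\,k(J-J').$$

Define $J_c$ as the unique solution of $R(J_c)=1$ in $[0,\bar J]$. It depends on neither $c$ nor $v_0$. Moreover $kJ_c=1+O(k^{-1/2})$ and $R-1=(1+O(k^{-1/2}))\delta$.

If $\delta<-k^{-1/3}$, then $Jk<1$, and $\nu\le Jka+v_0e^{-t}$ gives exponential decay. From now on $|\delta|\le k^{-1/3}$, so Lemma 2 applies.

Write $\pi^0=Rh+\rho_0$, so that $\int\rho_0=0$, and put $\rho(u)=\rho_0(u)-\int_u^\infty\rho_0$. Define the loss $\mathcal L=\pi^0*\nu-\nu$. Integration by parts and Proposition 3(i) give

$$\dot a=(R-1)a+\rho*\dot a-\mathcal L,\qquad\int_0^\infty e^{u/2}|\rho(u)|\,du\le Ck^{-1/2}. \tag{C1}$$

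We use the following comparison twice. Suppose that eventually $\sigma>0$, $|\dot\sigma|\le3\kappa\sigma$ and $|(R-1)a-\mathcal L|\le2\sigma$. For large $K$, the function $\frac52\sigma+Ke^{-t/2}$ is a supersolution of the resulting Volterra inequality for $|\dot a|$, where we set $\sigma=0$ before these conditions begin to hold. Hence eventually

$$|\dot a|\le3\sigma,\qquad|\rho*\dot a|\le Ck^{-1/2}\sigma. \tag{C2}$$

In both applications $\sigma\ge a^2$, so Lemma 2 makes the waiting time uniform in $J$.

### 2. The loss

At time $t$ put $\ell=\ln(1/x)\ge\frac14\ln k$, and call $[t-2L\ell,t]$ the *window*. By Lemma 2, $\ln(1/a)$ grows at rate at most $\kappa$. So all time intervals used below eventually lie in $[t/2,t]$. Let $\omega$ be the supremum of $a(s)/a(t)$ over the window. Then $1\le\omega\le x^{-1/10}$, and on the window

$$\nu\le2\omega a,\qquad I\le\bar J\omega x .$$

We first show that

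$$|\nu-\pi\nu|\le C\omega^2ax\sqrt\ell. \tag{C3}$$

Put $y=ka\le x/\chi$. If $y\ge x^2$, apply Proposition 4 with $\eta=2\omega y$; its interval lies inside the window. If $y<x^2$, apply it with $\eta=y^{9/10}$, which is allowed because $2y^{1-L\kappa}\le\eta$. The error is then at most $Ca\sqrt y\le Cax$. This proves (C3).

Next compare $\pi$ with $\pi^0$. By Proposition 3(i) and Lemma 2, times before the window eventually contribute $O(ax^2)$. Within the window, Proposition 3(ii) with $\beta=\omega x$ bounds the contribution of the $\varpi_n$ by $Ck^{-1/2}\omega^2ax\ell$. The direct terms differ by

$$q\big[\phi(Je^{-u})-\phi(Je^{-u}-Jx)\big]=\big(1+O(k^{-1/3})\big)\min(e^{-u},x).$$

Together with (C3), this gives

$$\mathcal L=\big(1+O(k^{-1/3})\big)\int_0^{2L\ell}\min(e^{-u},x)\,\nu(t-u)\,du+O\Big(\frac{\omega^2ax\ell}{\sqrt{\ln k}}\Big). \tag{C4}$$

In particular $|\mathcal L|\le C\omega^2ax\ell\le a\sqrt x$. Applying (C2) with $\sigma=(|\delta|+\sqrt x)a$ yields $|\dot a|/a\le3(|\delta|+\sqrt x)$ eventually. There are now two cases.

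- If $x\le\delta^4$, then $|\mathcal L|$ and $ax\ell$ are both at most $\delta^2a$.
- If $x>\delta^4$, then $|\dot a|/a\le6x(t)^{1/4}$ throughout the window. There $a(s)$ and $\nu(s)$ both equal $(1+O(x^{1/5}))a(t)$, so (C4) gives $\mathcal L=(1+O(1/\sqrt{\ln k}))\,ax\ell$.

In both cases $|\mathcal L-ax\ell|\le C(|\delta|+x\ell)a/\sqrt{\ln k}$. Apply (C2) again with $\sigma=(|\delta|+x\ell)a$ and return to (C1). Eventually,

$$\Big|\frac{\dot x}{x}-\delta+x\ln\frac1x\Big|\le\varepsilon_1\Big(|\delta|+x\ln\frac1x\Big),\qquad\varepsilon_1=\frac{C}{\sqrt{\ln k}}. \tag{C5}$$

### 3. Proof of Theorem 1

By Lemma 2, eventually $c\nu=(1+O(\kappa))x$. If $\delta<0$, then (C5) gives $\dot x\le(1-\varepsilon_1)\delta x$, which completes (a).

If $\delta>0$, the sign of $\dot x$ forces all limit points of $x\ln(1/x)$ to equal $(1+O(\varepsilon_1))\delta$. Inverting this relation proves (c), because $\ln\ln(1/\delta)/\ln(1/\delta)=O(\varepsilon_1)$.

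For (d), put $u=1/x$. After a time independent of $J$, at which $u$ is bounded uniformly in $J$,

$$\dot u=-(1+O(\varepsilon_1))\,\delta u+(1+O(\varepsilon_1))\ln u .$$

Let $|\delta|t$ stay bounded. Since $1\le\ln u\le C_\gamma u^\gamma$ for every $\gamma>0$, comparison gives $\ln u(s)/\ln s\to1$ as $s\to\infty$, uniformly for $s\le t$. Variation of constants then yields

$$u(t)=e^{O(\varepsilon_1(1+|\xi|))+o(1)}\,t\ln t\int_0^1e^{-\xi v}\,dv .$$

The integral equals $1/F(\xi)$. This proves (d), and (b) is the case $\delta=0$. ∎

### 4. Proof of Theorem 2

In this subsection constants may depend on all parameters. The process exists by Picard iteration, as $\phi$ is Lipschitz. Step 1 of Lemma 2 still applies: without reset, it bounds $\sum_{j\sim i}U_j$ directly. Hence $\tilde x:=x-v_0e^{-t}/J$ satisfies $\tilde x/x\to1$, and for large $t$,

$$\dot a=(Jk-1)a-J\,\mathbb E\min(\Sigma_i,\tilde x),\qquad0\le\mathbb E\min(\Sigma_i,\tilde x)\le kaQ. \tag{C6}$$

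This gives exponential decay for $Jk<1$. By (A4), $a\to0$ implies $Q\to0$. For $Jk>1$ this would make $a$ grow, so $\nu$ cannot tend to zero.

Let $Jk=1$. Then $a$ eventually decreases and $\nu$ is bounded. The first inequality in (A2) holds with $\mathsf B=A/k$, whose norm is $1-\gamma$ with $\gamma=1-2\sqrt{k-1}/k>0$. So $\mathbb E\Sigma_i^2$ is bounded, and (A3) with (C6) forces $a\to0$.

It follows that $Q\to0$, $\dot a/a\to0$ and $\tilde a/a\to2$. Hence $|\dot a|/a\le Q\le3\sqrt x$ for large $t$. With $\ell=\ln(1/x)$, this gives $\nu(s)/a(t)\to1$ uniformly on $[t-2\ell,t]$. By subadditivity,

$$-\dot a\le\int_0^t\min(e^{-u},x)\,\nu(t-u)\,du\le Cax\ell .$$

For the reverse bound, let $H$ count the spikes of the neighbors of $i$ in $[t-\ln(1/\tilde x),t)$. Then $\mathbb EH\sim ka\ell\to0$, and $H\ge1$ implies $\Sigma_i\ge\tilde x$.

Consider the conditional mean effect on $H$ of an extra spike at $(j,s)$. It is bounded by a deterministic vector in $j$ whose $\ell^2$ norm is at most $Ce^{-\gamma\Delta}$, where $\Delta$ is the distance from $s$ to the counting interval. The Clark–Ocone formula gives $\operatorname{Var}H\le Ca\ell$, so

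$$\mathbb P(H\ge1)\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\frac{a\ell}{C}.$$

Thus $-\dot a$ lies between constant multiples of $a^2\ln(1/a)$. Integrating and using $\nu/a\to1$ completes the proof. ∎
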